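# A Short Proof of the Consistency Theorem for Structural BIC in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data are noisy, a network suggested by earlier studies can guide the choice of a Gaussian graphical model. The structural Bayesian information criterion (SBIC) of Zhou et al does this through a penalty with temperature $T$. We give a short, self-contained proof of their consistency theorem. The dimension is $p=O(n^\kappa)$ with $1/\kappa-1/T\ge 4+\epsilon$ for some $\epsilon>0$. The weakest edge, relative to the largest eigenvalue of the precision matrix, is assumed to be of larger order than $\sqrt{\log n/n}$. The proof rests on one observation: after a rescaling, the same convex function describes both the likelihood and the distribution of the score. A single gradient bound for this function then controls false and missing edges together. Under the conditions above, the true graph is selected among all graphs with probability tending to one. Neither decomposability nor a bound on the number of edges is needed.

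## 1. Introduction

Association networks among genes or metabolites are often estimated from noisy measurements, while databases already offer a plausible guess at the answer. A selection rule that uses such a guess should still find the true network in large samples, even when the guess is wrong. This paper concerns the proof of that property for one such rule.

The Bayesian information criterion (BIC) of Schwarz [11] was extended to large model spaces by Chen and Chen [4, 5]. For Gaussian graphical models, Gao et al [8] studied BIC in fixed dimension, and Foygel and Drton [7] studied the extended BIC in growing dimension. Zhou et al [14] introduced the structural BIC (SBIC), which penalizes the distance from a prior graph. Their main result, Theorem 2 of [14], is the consistency of SBIC when the true graph is decomposable and the number of edges is restricted. Its proof is in a supplement that was not available to us, so we compare methods with [7], the closest earlier work.

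The proof in [7] consists of two separate arguments. Graphs that miss a true edge are treated by a Taylor expansion and entrywise chi-square bounds on the score. Graphs that contain the true one are treated by results of Porteous [10], which represent the likelihood ratio by a product of beta variables and compare it with a chi-square variable. The second argument needs the competing graph to be decomposable, whereas the competitors in [14] need not be. For logistic regression and Ising models, Barber and Drton [1] use uniform control of the Hessian, again with separate bounds for the two kinds of competitor.

In this paper we prove the consistency of SBIC under the growth and signal conditions given in the abstract. We use only the Wishart density, its first two moments and the convexity of $-\log\det$. The tail bound for the score comes from a linear change of variables, so no likelihood ratio distribution, moment generating function or covering argument is required. Each competitor is compared with its own projection onto the model formed by its correct edges, which treats both kinds of error in one inequality.

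Several ingredients are borrowed. Localization by convexity and the union bound over graphs appear in [5, 7]. Summable model weights are familiar from Barron et al [2]. Spokoiny [12] obtains expansions under the condition that the squared number of parameters is $o(n)$ by linearizing the gradient, and our Lemma 1 is an explicit instance of that idea. The Wishart density is compared with a Gaussian one in Bubeck et al [3] and Jiang and Li [9]. Our Lemma 2 adapts the standard dilation proof of the chi-square Chernoff bound; see Chen [6] for tail bounds from density ratios. No theorem from these papers is used.

Section 2 recalls SBIC and rewrites it in convenient coordinates. Section 3 states the theorem and relates its assumptions to those of [14], and Section 4 concludes. Appendix A contains the proof, and Appendix B examines three points in the original statements.

## 2. Gaussian Graphical Model and SBIC

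### 2.1. A brief review of SBIC

We observe $n$ independent vectors from $N(\mu,\Sigma_0)$ in dimension $p$, and write $\Theta_0=\Sigma_0^{-1}$. A graph is identified with its edge set. The true graph $E_0$ consists of the pairs $e=\{i,j\}$, $i\ne j$, with $(\Theta_0)_e\neq0$. Model $E$ consists of the positive definite matrices $\Omega$ whose off-diagonal entries vanish outside $E$. The log-likelihood is

$$l_n(\Omega)=\frac n2\,[\log\det\Omega-\operatorname{tr}(S\Omega)],$$

where $S$ is the empirical covariance matrix with divisor $n$. Another divisor would shift all maximized log-likelihoods by the same constant. Put $N=n-1$ if the data are centered at the sample mean, and $N=n$ if they are centered at a known $\mu$. When $N\ge p$, the matrix $S$ is almost surely positive definite, and every model has a maximum likelihood estimate $\hat\Omega(E)$.

Given a prior graph $\tilde E$ and a temperature $T>0$, the criterion of [14] is

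$$\mathrm{SBIC}_T(E)=-2l_n(\hat\Omega(E))+|E|\log n+|E\triangle\tilde E|\,\frac{\log p}{T}.$$

### 2.2. A new representation of SBIC

We work in the space of symmetric $p\times p$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and Frobenius norm $\|\cdot\|$. Let $\nu=N-p-1>0$. The matrix $M=n\Theta_0^{1/2}S\Theta_0^{1/2}$ is standard Wishart with $N$ degrees of freedom. Its density on the positive definite cone is proportional to $(\det M)^{\nu/2}e^{-\operatorname{tr}M/2}$ (Wishart [13]).

Replace the data by $Y$, and the parameter $\Omega$ by $A$, where

$$I+\frac{Y}{\sqrt\nu}=\frac M\nu,\qquad I+\frac{A}{\sqrt\nu}=\frac\nu n\,\Sigma_0^{1/2}\Omega\,\Sigma_0^{1/2}.\tag{1}$$

Define

$$H(A)=\sqrt\nu\operatorname{tr}A-\nu\log\det(I+A/\sqrt\nu),$$

with $H(A)=\infty$ unless $I+A/\sqrt\nu$ is positive definite. This function is convex, and $H(0)=0$. From (1) we have $\nu\operatorname{tr}(S\Omega)=\operatorname{tr}M+\sqrt\nu\operatorname{tr}A+\langle Y,A\rangle$. Hence, up to a term free of $\Omega$, the quantity $-2(\nu/n)\,l_n(\Omega)$ equals

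$$f(A)=H(A)+\langle Y,A\rangle.$$

Substituting (1) into the Wishart density shows that $Y$ has density

$$g(y)\propto e^{-H(y)/2}.\tag{2}$$

The choice $\nu=N-p-1$ is what makes the same $H$ appear in both formulas.

The penalty is additive over edges. Put

$$w_e=\frac\nu n\Big(\log n\mp\frac{\log p}{T}\Big),\qquad w(E)=\sum_{e\in E}w_e,$$

with the minus sign for $e\in\tilde E$ and the plus sign otherwise. Then

$$\frac\nu n\,\mathrm{SBIC}_T(E)=\min_{A\text{ in model }E}f(A)+w(E)+\text{a term free of }E.\tag{3}$$

## 3. Consistency of SBIC

Let $\theta_0=\min_{e\in E_0}|(\Theta_0)_e|$, and let $\lambda_{\max}$ be the largest eigenvalue of $\Theta_0$. All of $p$, $\Theta_0$, $\tilde E$ and $T$ may depend on $n$. We make two assumptions.

**Assumption A.** There are constants $\kappa,\epsilon>0$ such that $p=O(n^\kappa)$ and $1/\kappa-1/T\ge4+\epsilon$.

**Assumption B.** $n\theta_0^2/(\lambda_{\max}^2\log n)\to\infty$. Nothing is required when $E_0$ is empty.

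**Theorem.** *Under Assumptions A and B, for any sequence of prior graphs,*

$$\Pr\big\{\mathrm{SBIC}_T(E)>\mathrm{SBIC}_T(E_0)\ \text{ for every graph }E\ne E_0\big\}\to1.$$

In particular, with probability tending to one, $E_0$ is selected from any candidate pool that contains it. If $|\tilde E|\le q_1$ and $|E_0\triangle\tilde E|\le q_2$, the graphs with at most $q_1+q_2$ edges form such a pool. This is the conclusion of Theorem 2 of [14].

**Remarks.** (i) Assumptions 2 and 4′ of [14] require $p=O(n^\kappa)$ and $\tau(1/\kappa-\gamma)>4+\epsilon$ for some $0<\tau<1$. The main text of [14] does not define $\gamma$. We take it to be $1/T$, the coefficient of $\log p$ in the criterion, and then Assumption A follows. Appendix B.1 treats every other reading with $\gamma\ge0$ for fixed $q_1$ and $T$.

(ii) Assumption 3 of [14] requires $\theta_0>0$ and $\sigma_{\max}^2\lambda_{\max}\le C$, where $\sigma^2_{\max}$ is the largest variance. It specifies no dependence on $n$. If $\theta_0$ and $\lambda_{\max}$ are understood as constants, Assumption B holds. When $p\ge\log n$, Assumption B also follows from the signal condition $(p+2q)\lambda_{\max}^2\theta_0^{-2}\log p=o(n)$ of [7], where $q$ bounds the number of edges. Some such reading is necessary: if $\theta_0/\lambda_{\max}$ may decay arbitrarily fast, no method is consistent (Appendix B.2).

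(iii) We do not use the decomposability of $E_0$ or the bound on $\sigma_{\max}^2\lambda_{\max}$, and $q_1,q_2$ may grow at any rate.

(iv) Theorem 1 of [14] concerns a different criterion, with a general quadratic penalty. It does not hold as stated (Appendix B.3), and it plays no role here.

## 4. Conclusion

Under Assumptions A and B, SBIC is consistent over the whole model space. The reason is that the function $H$ differs from a quadratic by a Lipschitz term on a ball of radius about $n^{1/4}$. Applied to the density, this fact bounds the noise. Applied to the likelihood, it reduces the comparison of two graphs to the Pythagorean theorem. The argument uses $\kappa<1/4$, which the assumptions of Theorem 2 of [14] already impose. It does not cover the faster growth of $p$ that [7] allows for the extended BIC over sparse decomposable graphs.

## Appendix A. Proof of the Theorem

Assumption A gives $\kappa<1/4$, so $\nu/n\to1$. It also gives $T^{-1}\log p\le(1-\kappa(4+\epsilon))\log n+O(1)$, so that $w_e\ge(\kappa(4+\epsilon)-o(1))\log n$ uniformly in $e$. Fix $c$ with $2/(4+\epsilon)<c<1/2$. Since there are $O(n^{2\kappa})$ pairs $e$, we obtain

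$$p^2\log n=o(\sqrt n),\qquad \max_e w_e\le2\log n\ \text{ for large }n,\qquad\sum_e\exp(-cw_e)\to0.\tag{4}$$

The last relation implies $\min_ew_e\to\infty$. Assumption A is used only through (4).

Put $R=\nu^{1/4}$, and take $n$ so large that $R\ge16$.

**Lemma 1.** *If $\|A\|\le R$ and $\|A'\|\le R$, then*

$$H(A)-H(A')\ge\tfrac12\big(\|A\|^2-\|A'\|^2\big)-2\|A-A'\|.$$

*Proof.* The gradient of $H(A)-\frac12\|A\|^2$ is $-\nu^{-1/2}A^2(I+A/\sqrt\nu)^{-1}$. On the ball $\|A\|\le R$, the eigenvalues of $I+A/\sqrt\nu$ are at least $1/2$, so the gradient has norm at most $2R^2/\sqrt\nu=2$. Integrate along the segment from $A'$ to $A$. ∎

**Lemma 2.** *Let $P$ be an orthogonal projection of rank $j$ on the space of symmetric matrices. For $0<\eta<1$ and $t\ge0$,*

$$\Pr\{\|Y\|\le R,\ \|PY\|\ge t+4\}\le\eta^{-j}e^{-(1-\eta)t^2/4}.$$

*Proof.* The linear map $y\mapsto y'=y-(1-\eta)Py$ has determinant $\eta^j$ and does not increase norms. If $\|y\|\le R$ and $s=\|Py\|\ge t+4$, Lemma 1 gives

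$$H(y)-H(y')\ge\tfrac12(1-\eta^2)s^2-2(1-\eta)s\ge\tfrac12(1-\eta)s(s-4)\ge\tfrac12(1-\eta)t^2.$$

By (2), $g(y)\le e^{-(1-\eta)t^2/4}g(y')$ for these $y$. Integrate, and use $\int g(y')\,dy=\eta^{-j}$. ∎

*Proof of the Theorem.* For a graph $E$, let $L_E$ be the space of matrices $\Sigma_0^{1/2}\Omega\Sigma_0^{1/2}$, where $\Omega$ is symmetric and its off-diagonal entries vanish outside $E$. It has dimension $p+|E|$, and $I\in L_{E_0}$. By (1), every $A$ in model $E$ lies in $L_{E\cup E_0}$, and every $A\in L_{E_0}$ with $\|A\|\le R$ is in model $E_0$.

Let $P_E$ be the orthogonal projection onto the orthogonal complement of $L_{E\cap E_0}$ in $L_{E\cup E_0}$. Its rank is $|E\triangle E_0|$. Write $d_E=w(E\triangle E_0)$, and define $\eta\in(0,1)$ by $(1-\eta)^3=2c$.

**Step 1 (Bounding the noise).** We show that, with probability tending to one,

$$\|Y\|\le R/4\qquad\text{and}\qquad\|P_EY\|\le(1-\eta)\sqrt{2d_E}+4\quad\text{for all }E\ne E_0.\tag{5}$$

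The matrix $M$ has mean $NI$, and its entries have variance $2N$ on the diagonal and $N$ off it. Therefore

$$\mathbb E\|Y\|^2=\frac{Np(p+1)+p(p+1)^2}{\nu}=O(p^2)=o(R^2),$$

and Markov's inequality gives the first part of (5). By Lemma 2 and (4), the probability that the first part holds and the second fails is at most

$$\sum_{E\ne E_0}\eta^{-|E\triangle E_0|}\exp(-cd_E)=\prod_e\big(1+\eta^{-1}\exp(-cw_e)\big)-1\to0.$$

**Step 2 (Comparing the graphs).** Suppose (5) holds. Fix $E\neq E_0$, let $A$ minimize $f$ in model $E$, and put $m=|E_0\setminus E|$. We have $w(E)-w(E_0)=d_E-2w(E_0\setminus E)$. So (3) and (4) give, for every $A'$ in model $E_0$,

$$\Delta:=\frac\nu n\big[\mathrm{SBIC}_T(E)-\mathrm{SBIC}_T(E_0)\big]\ge f(A)-f(A')+d_E-4m\log n.\tag{6}$$

If $\|A\|>R$, take $A'=0$. On the sphere of radius $R$, Lemma 1 and (5) give $f\ge R^2/2-2R-R^2/4\ge R^2/8$. Since $f$ is convex and $f(0)=0$, the same bound holds outside the sphere. Thus $\Delta\ge\sqrt\nu/8-2p^2\log n$, which is positive for large $n$ by (4).

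If $\|A\|\le R$, put $B=P_EA$ and $b=\|B\|$, and take $A'=A-B$. This is the orthogonal projection of $A$ onto $L_{E\cap E_0}$. Hence $\|A'\|^2=\|A\|^2-b^2$, and $A'$ is in model $E_0$. By Lemma 1 and (5),

$$
\begin{aligned}
f(A)-f(A')&\ge\tfrac12b^2-2b-b\,\|P_EY\|\\
&\ge\tfrac12b^2-6b-(1-\eta)\,b\sqrt{2d_E}\\
&\ge\tfrac14\eta b^2-36/\eta-(1-\eta)d_E.
\end{aligned}\tag{7}
$$

The last line uses $b\sqrt{2d_E}\le b^2/2+d_E$ and $6b\le\eta b^2/4+36/\eta$.

At each $e\in E_0\setminus E$, the matrix $\Theta_0^{1/2}A\Theta_0^{1/2}$ has entry $-\sqrt\nu\,(\Theta_0)_e$ by (1), while $\Theta_0^{1/2}A'\Theta_0^{1/2}$ has entry zero. Consequently

$$\lambda_{\max}^2b^2\ge\|\Theta_0^{1/2}B\,\Theta_0^{1/2}\|^2\ge2m\nu\theta_0^2.$$

Combining this with (6) and (7) yields

$$\Delta\ge\Big(\eta\,d_E-\frac{36}\eta\Big)+m\Big(\frac{\eta\nu\theta_0^2}{2\lambda_{\max}^2}-4\log n\Big),$$

where the second term is absent if $m=0$. For large $n$, the first bracket is positive because $d_E\ge\min_ew_e\to\infty$, and the second is positive by Assumption B.

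None of the thresholds on $n$ depends on $E$. So for large $n$, on the event (5), we have $\Delta>0$ for all $E\ne E_0$. ∎

## Appendix B. Comments on the Original Assumptions

These comments support the remarks in Section 3 and are not needed for the proof.

### B.1. The constant $\gamma$

Let $q_1$ and $T$ be fixed, with $|\tilde E|\le q_1$. For any $\gamma\ge0$, Assumption 4′ of [14] forces $\kappa<1/4$.

Suppose $T>\kappa$. The prior edges have $w_e\ge(1-\kappa/T-o(1))\log n$, and the other edges have $w_e\ge(1-o(1))\log n$. All weights are eventually at most $2\log n$. Since there are at most $q_1$ prior edges, (4) holds for any $c\in(2\kappa,1/2)$. Appendix A then proves consistency under Assumption B without change.

Suppose $T\le\kappa$. Take $p=\lceil n^\kappa\rceil$ and a prior graph containing an edge $e\notin E_0$. Then $w_e\le0$, so $\mathrm{SBIC}_T(E_0\cup\{e\})\le\mathrm{SBIC}_T(E_0)$. Any valid reading of $\gamma$ must therefore exclude this case.

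### B.2. The signal strength

Let $p\ge3$, and let $u_i$ denote the coordinate vectors. For $k=2,3$, consider the precision matrix $nI+u_1u_k^{\top}+u_ku_1^{\top}$. The two matrices have different one-edge graphs, and both satisfy $\theta_0=1$ and $\sigma^2_{\max}\lambda_{\max}=n/(n-1)\le2$.

With mean zero, the Kullback–Leibler divergence between the two distributions is $O(n^{-2})$ per observation, hence $O(1/n)$ for the sample. By Pinsker's inequality, the total variation distance between the two sample distributions tends to zero. No procedure can be consistent under both.

### B.3. General quadratic penalties

Theorem 1 of [14] uses the penalty $|\mathbf z|\log n+\mathbf z^\top W\mathbf z/T$, where $\mathbf z$ is the edge indicator vector. Its only condition on $W$ is that the eigenvalues are at least $2T(4+\epsilon-\frac1{2\kappa})\log p>0$ and are $o(p)$.

Take $\kappa=1/2$, $p=\lfloor\sqrt n\rfloor$ and $T=\epsilon=1$, and allow graphs with at most two edges. Let $\Theta_0=I+\frac12(u_1u_2^\top+u_2u_1^\top)$, so that $E_0=\{e\}$ with $e=\{1,2\}$. Choose another pair $e'$, and let $v$ have entry $1$ at $e$, entry $-1$ at $e'$ and zeros elsewhere. All the assumptions hold for

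$$W=8(\log p)\,I+\sqrt p\;vv^\top .$$

Adding $e'$ to $E_0$ cannot decrease the maximized likelihood, and it changes the penalty by $\log n+8\log p-\sqrt p$. This is negative for large $n$, so $E_0$ is not selected.
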